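# A priori residual bounds for block BiCGSTAB and safeguarded block GPBi-CG on diagonalizable positive real systems with random starting blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**
We prove a priori residual bounds for block product-type BiCG methods. The arithmetic is exact, the matrix is diagonalizable and positive real, and the initial and shadow residuals are random. The bounds hold with high probability as long as the block Krylov matrix has full column rank. For normal matrices and an explicit class of nonnormal ones, the residual of unmodified block BiCGSTAB is at most the residual of full block GMRES times a geometrically decreasing term and a quasi-polynomial factor. This factor depends on the dimension, the conditioning, the eigenvalue separation and the probabilistic parameters, but not on the iterates. In particular, on symmetric positive definite systems the method attains the conjugate gradient iteration bound up to logarithmic factors in these quantities. We also give a safeguard for block GPBi-CG that needs no additional products with the matrix. The safeguarded method stays within a polynomial factor of block GMRES for every diagonalizable positive real matrix.

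**Keywords** Multiple right-hand sides · Block BiCGSTAB · Block GPBi-CG · Block GMRES · Convergence analysis · Random shadow residual

**Mathematics Subject Classification (2010)** 65F10

## 1 Introduction

This paper concerns the linear system

$$AX=B,\tag{1.1}$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times s}$ and $1\le s\le n$. The matrix is scaled so that $\|A\|_2=1$. It is positive real, which means that the smallest eigenvalue $\gamma$ of $(A+A^T)/2$ is positive.

BiCGSTAB [18] and GPBi-CG [20] multiply the BiCG residual by a stabilizing polynomial that is built by local minimization. They use short recurrences and avoid $A^T$, and BiCGSTAB is among the most widely used nonsymmetric solvers (see [8] for a recent review). Their block versions, based on block BiCG [12], are Bl-BiCGSTAB [5] and Bl-GPBiCG [16].

Taherian and Toutounian [16] sought a convergence guarantee for positive real matrices by comparison with block GMRES. Their Theorem 4 reads

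$$\|R_k\|_F\le\|\bar M_k\|_F\,\|\bar N_k\|_F\,(1-\gamma^2)^k\,\|R_0\|_F .\tag{1.2}$$

The matrices $\bar M_k$ and $\bar N_k$ are formed from the iterates and their norms are not estimated, so (1.2) does not by itself imply convergence. The bounds for QMR and BiCG in [1, 7, 17] also contain quantities that depend on the Lanczos process. Some restriction on the data is unavoidable, since the first step breaks down if $\tilde R_0^TAR_0$ is singular. Random data have been used to exclude exact breakdown [9, 19]. Sonneveld [15] studied convergence in a model with a completely random test space. We know of no published a priori rate for BiCGSTAB, even for symmetric positive definite matrices and $s=1$.

A bound for the BiCG residual alone does not settle the question. Each linear factor of the stabilizing polynomial can be of size $1/\gamma$ on the spectrum. Moreover, it is chosen for one BiCG residual and then applied to all later ones. We show that, for random data, the relative weight of each eigenspace in the block BiCG residual is nonincreasing in $k$ up to one polynomial factor (Theorem 1). A component that a minimization ignores therefore cannot return much later with a much larger weight. This allows an induction over the spectrum, adapted from the analysis of the Barzilai–Borwein method [4, 13].

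The main result is Theorem 2. Let $R_k^{BG}$ be the residual of full block GMRES. For normal $A$ and random $R_0,\tilde R_0$, the theorem shows that with probability at least $1-\delta$ the residuals of unmodified Bl-BiCGSTAB satisfy

$$\|R_{2k}^{BG}\|_F\le\|R_k\|_F\le\Lambda^{c\log(2/\gamma)}\Big(1-\tfrac34\gamma^2\Big)^{k/2}\|R_k^{BG}\|_F ,\tag{1.3}$$

as long as the block Krylov matrix has full column rank. Here $c$ is an absolute constant. For the usual random choices, $\Lambda$ is polynomial in $n$, $1/\gamma$, $1/\delta$ and the inverse of the smallest gap between distinct eigenvalues. The gap thus enters the iteration count only through its logarithm, as it does in the analysis of low-rank approximation in [11]. The right-hand side may be arbitrary if the initial guess is random.

Theorem 2 also covers nonnormal diagonalizable matrices. Its geometric term decreases under an explicit condition on the invariant subspaces. Theorem 3 removes that condition for Bl-GPBiCG with a safeguard. We prove no bound for Bl-GPBiCG without the safeguard.

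Section 2 recalls the algorithms and states the assumptions. Section 3 treats the block BiCG residuals. Sections 4 and 5 analyze Bl-BiCGSTAB and safeguarded Bl-GPBiCG, and Section 6 concludes.

From now on, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ for real matrices, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. Transposition never includes conjugation. The letter $c$ denotes positive absolute constants, which may differ between occurrences. All arithmetic is exact.

## 2 Matrix-valued polynomials and the block GPBi-CG algorithm

### 2.1 Bl-GPBiCG and Bl-BiCGSTAB

For $\mathcal P(t)=\sum_jt^j\Xi_j$ with $s\times s$ coefficients, put $\mathcal P(A)\circ Y=\sum_jA^jY\Xi_j$. The residual $R_k^{BG}$ has the least norm among the matrices $\mathcal P(A)\circ R_0$ with $\deg\mathcal P\le k$ and $\mathcal P(0)=I_s$. The following is Algorithm 3 of [16], with the choice of the scalar parameters left open.

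**Algorithm 1** Block product-type iteration.

1. Choose $X_0$ and $\tilde R_0$, and set $R_0=B-AX_0$. Quantities with index $-1$ are zero.
2. **for** $k=0,1,\dots$
3. $\quad P_k=R_k+(P_{k-1}-U_{k-1})\beta_{k-1}$
4. $\quad$ Solve $(\tilde R_0^TAP_k)\alpha_k=\tilde R_0^TR_k$
5. $\quad T_k=R_k-AP_k\alpha_k,\qquad Y_k=T_{k-1}-T_k-W_{k-1}\alpha_k$
6. $\quad$ Choose real $\zeta_k\neq0$ and $\eta_k$, with $\eta_0=0$
7. $\quad U_k=\zeta_kAP_k+\eta_k(T_{k-1}-R_k+U_{k-1}\beta_{k-1})$
8. $\quad Z_k=\zeta_kR_k+\eta_kZ_{k-1}-U_k\alpha_k$
9. $\quad X_{k+1}=X_k+P_k\alpha_k+Z_k,\qquad R_{k+1}=T_k-\eta_kY_k-\zeta_kAT_k$
10. $\quad$ Solve $(\tilde R_0^TAP_k)\beta_k=-\tilde R_0^TAT_k$, and set $W_k=AT_k+AP_k\beta_k$
11. **end**

If $T_k=0$, the iteration stops with the solution $X_k+P_k\alpha_k$, and we regard all later residuals as zero. Bl-GPBiCG chooses $(\zeta_k,\eta_k)$ to minimize $\|R_{k+1}\|$. Bl-BiCGSTAB is the choice

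$$\eta_k=0,\qquad\zeta_k=\omega(T_k),\qquad\text{where }\ \omega(Y)=\frac{\langle AY,Y\rangle}{\|AY\|^2}.$$

Since $\gamma\|Y\|^2\le\langle AY,Y\rangle$ and $\gamma\|Y\|\le\|AY\|\le\|Y\|$, we have

$$\gamma\le\omega(Y)\le1/\gamma\qquad(Y\ne0).\tag{2.1}$$

Define $\mathcal R_0=\mathcal P_0=I_s$, $\mathcal H_0=1$ and

$$\mathcal R_{k+1}=\mathcal R_k-t\mathcal P_k\alpha_k,\qquad\mathcal P_{k+1}=\mathcal R_{k+1}+\mathcal P_k\beta_k,\qquad\mathcal H_{k+1}=(1+\eta_k-\zeta_kt)\mathcal H_k-\eta_k\mathcal H_{k-1}.$$

Put $V_k=\mathcal R_k(A)\circ R_0$ and $D_k=\mathcal P_k(A)\circ R_0$. Whatever the values of the coefficients, the recurrences give [16, (3.5)–(3.22)]

$$R_k=\mathcal H_k(A)V_k,\qquad T_k=\mathcal H_k(A)V_{k+1},\qquad P_k=\mathcal H_k(A)D_k .\tag{2.2}$$

The coefficient of $t^k$ is $\Omega_k=(-1)^k\alpha_0\cdots\alpha_{k-1}$ in both $\mathcal R_k$ and $\mathcal P_k$. In $\mathcal H_k$ it is $h_k=(-1)^k\zeta_0\cdots\zeta_{k-1}$.

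### 2.2 Assumptions and absence of breakdown

The following assumptions are in force unless we say otherwise.

**(A1)** $A$ is diagonalizable and positive real, and $\|A\|_2=1$.

**(A2)** The real pair $(R_0,\tilde R_0)$ has a joint density, and $\mathbb E(\|R_0\|^2+\|\tilde R_0\|^2)\le1$. Conditionally on all other entries, each entry has a density bounded by $1/\sigma$, where $0<\sigma\le1$.

For example, let $X_0=0$ and let the entries of $B$ and $\tilde R_0$ be independent and uniform on $[0,\sigma]$, with $\sigma=(2ns)^{-1/2}$. Up to scaling, these are the right-hand sides used in [16]. Alternatively, let $B$ be any fixed matrix, scaled so that $\|B\|=1/2$, and let $X_0$ and $\tilde R_0$ have independent $N(0,1/(4ns))$ entries. Every conditional variance is then at least $\gamma^2/(4ns)$, so (A2) holds with $\sigma=\gamma(ns)^{-1/2}$.

Let $\lambda_1,\dots,\lambda_p$ be the distinct eigenvalues of $A$, with multiplicities $n_i$ and spectral projectors $E_i$. Then $\operatorname{Re}\lambda_i\ge\gamma$ and $|\lambda_i|\le1$. Fix $0<\delta<1$ and set

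$$\chi=\max_i\|E_i\|_2,\qquad g=\min\big(\{1\}\cup\{|\lambda_i-\lambda_l|:i\ne l\}\big),\qquad\Lambda=\frac{2n\chi}{\gamma g\sigma\delta}.\tag{2.3}$$

Further, let

$$s_i=\min(n_i,s),\qquad k_*=\Big\lfloor\frac1s\sum_is_i\Big\rfloor ,$$

$$K_k=[R_0,\dots,A^{k-1}R_0],\qquad L_k=[\tilde R_0,\dots,(A^T)^{k-1}\tilde R_0],\qquad J_k=L_k^TAK_k .$$

For simple eigenvalues, $k_*=\lfloor n/s\rfloor$. The columns of $K_k$ lie in $\bigoplus_i\operatorname{range}(E_iR_0)$, so $K_k$ is rank deficient for $k>k_*$.

**Proposition 1** *Almost surely, $L_k^TK_k$ and $J_k$ are nonsingular for $1\le k\le k_*$. In that case, for any choices in line 6, the steps $k<k_*$ do not break down, and $L_k^TV_k=0$ for $k\le k_*$. For $k<k_*$, the matrices $\Omega_k$ and*

$$\Theta_k:=\tilde R_0^TA^kV_k=h_k^{-1}\tilde R_0^TR_k\tag{2.4}$$

*are nonsingular.*

*Proof* The determinants are polynomials in the data, so it suffices to find complex data for which they do not vanish. From an eigenvector basis, list consecutively $s_i$ vectors for each $\lambda_i$. Distribute the first $ks$ of them cyclically into $s$ groups. The $k$ eigenvalues in each group are distinct. Take the group sums as the columns of $R_0$, and the sums of the dual left eigenvectors as those of $\tilde R_0$. After a permutation, both matrices are block diagonal with blocks $W^TDW$, where $W$ is a nonsingular Vandermonde matrix and $D$ is a nonsingular diagonal matrix.

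Now suppose that $k<k_*$, that $L_k^TV_k=L_k^TAD_k=0$ and that $\Omega_k$ is nonsingular. This is true for $k=0$. Then (2.2) gives (2.4) and $\tilde R_0^TAP_k=h_k\tilde R_0^TA^{k+1}D_k$. These matrices are nonsingular, because $L_{k+1}^T[K_k,V_k]$ and $L_{k+1}^TA[K_k,D_k]$ are nonsingular and block triangular. Hence $\alpha_k$ and $\beta_k$ exist, and $\alpha_k$ is nonsingular.

Line 4 says that $\tilde R_0^T\mathcal H_k(A)V_{k+1}=0$. Together with $L_k^TV_{k+1}=0$, this gives $L_{k+1}^TV_{k+1}=0$, and hence $L_k^TAD_{k+1}=0$. Line 10 says that $\tilde R_0^T\mathcal H_k(A)AD_{k+1}=0$, so $L_{k+1}^TAD_{k+1}=0$. □

Thus $V_k$ is the block BiCG residual, and $V_k\neq0$ for $k<k_*$. If $s$ divides $\sum_is_i$, and in particular if $s=1$, a dimension count gives $V_{k_*}=R_{k_*}=0$.

## 3 The block BiCG residuals for random data

We write $a\preceq b$ if $a\le\Lambda^cb$ with an absolute constant $c$. This relation is composed only a bounded number of times.

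For $1\le k\le k_*$, let $\Phi_z=[I_s,zI_s,\dots,z^{k-1}I_s]$ and $Q_k=I-AK_kJ_k^{-1}L_k^T$. Put $Q_0=I$. By Proposition 1,

$$V_k=R_0-AK_k\xi_k=Q_kR_0,\qquad\mathcal R_k(z)=I_s-z\Phi_z\xi_k,\qquad\xi_k=J_k^{-1}L_k^TR_0 .\tag{3.1}$$

These are rational functions of $(R_0,\tilde R_0)$ and do not depend on line 6. The same holds for $\Omega_k$, for $\Theta_k$ and for

$$\mathcal N_k(z)=\tilde R_0^T(A-zI)^{-1}V_k .$$

Let $\Delta_i$ be the leading principal submatrix of order $s_i$ of $\tilde R_0^TE_iR_0$.

Let $\mathcal Z_i$ consist of $n+1$ equally spaced points on the circle with center $\lambda_i$ and radius $r=\gamma g/(4n)$, and let $\mathcal Z=\bigcup_i\mathcal Z_i$. For $z\in\mathcal Z$ we have $\gamma/2\le|z|\le2$ and $\|(A-zI)^{-1}\|_2\le n\chi/r\preceq1$. If $C_i$ has the largest norm among matrices $C_1,\dots,C_p$, then

$$\Big\|\sum_l\frac{C_l}{\lambda_l-z}\Big\|\ge\Big(\frac1r-\frac{2n}g\Big)\|C_i\|\ge\|C_i\|\qquad(z\in\mathcal Z_i).\tag{3.2}$$

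A dot denotes the derivative with respect to the data in a complex direction $(\dot R_0,\dot{\tilde R}_0)$. The next lemma contains the only probability estimate of the paper. It uses the principle that ratios of random determinants have small relative condition numbers; compare [3].

**Lemma 1** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the conclusions of Proposition 1 hold, $\|R_0\|,\|\tilde R_0\|\preceq1$, all $\Delta_i$ are nonsingular, and*

$$\|\dot F\|\preceq\|F\|\,\big(\|\dot R_0\|+\|\dot{\tilde R}_0\|\big)\quad\text{in every direction}\tag{3.3}$$

*for each of the functions*

$$F=\det\Delta_i,\ \ E_iV_k,\ \ \Omega_k,\ \ \Theta_k,\ \ \mathcal R_k(z),\ \ \mathcal N_k(z)\qquad(1\le i\le p,\ 1\le k\le k_*,\ z\in\mathcal Z).$$

*Proof* Let $f$ be a complex polynomial of degree at most $4n$ in the data, and let $x$ be one entry. Fix the other entries. If $|\partial f/\partial x|>t|f|$, then $f$ is not constant in $x$. Since $f'/f=\sum_j(x-x_j)^{-1}$, the point $x$ lies within $4n/t$ of one of at most $4n$ roots $x_j$. By (A2),

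$$\mathbb P\big(|\partial f/\partial x|>t|f|\big)\le\frac{32n^2}{\sigma t}.$$

By Cramer's rule, the entries of the listed functions are quotients of polynomials of degree at most $2n+2\le4n$, with denominator $1$ or $\det J_k$. There are $O(n^5)$ such polynomials and at most $2n^2$ variables. Take $t=cn^9/(\sigma\delta)$. With probability at least $1-\delta/2$, all of them satisfy $|\partial f/\partial x|\le t|f|$ for all $x$. Their quotients satisfy the same inequality with $2t$, which gives (3.3).

By Markov's inequality, $\|R_0\|^2+\|\tilde R_0\|^2\le2/\delta$ with probability at least $1-\delta/2$. Finally, $\det\Delta_i$ is a nonzero polynomial because $\operatorname{rank}E_i\ge s_i$. □

In the rest of this section the data belong to $\mathcal E$.

**Lemma 2** *Let $Y=\mathcal P(A)\circ R_0$ for a matrix-valued polynomial $\mathcal P$. For each $l$, we have $\|E_lY\|\preceq\|\tilde R_0^TE_lY\|$, and $E_lY=E_lR_0M_l$ for a matrix $M_l$ with $\|M_l\|\preceq\|Y\|$.*

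*Proof* Let $R'$ and $\tilde R'$ be the first $s_l$ columns of $R_0$ and $\tilde R_0$, so that $\Delta_l=\tilde R'^TE_lR'$. Jacobi's formula and (3.3) for $\det\Delta_l$ give

$$\|E_lR'\Delta_l^{-1}\|\preceq1,\qquad\|\Delta_l^{-1}\tilde R'^TE_l\|\preceq1 .$$

The matrix $E_lR'$ has rank $s_l$, so it has the same range as $E_lR_0$. This range contains the columns of $E_lY=E_lR_0\mathcal P(\lambda_l)$. Hence $E_lY=E_lR'\Delta_l^{-1}\tilde R'^TE_lY$, and both claims follow. □

For the next two lemmas, fix $1\le k\le k_*$ and omit this index. For $z,w$ outside the spectrum, put

$$d=z-w,\qquad F_w=A(A-wI)^{-1}R_0,\qquad G_z=\tilde R_0^T(A-zI)^{-1},$$

$$S=\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{pmatrix}=\begin{pmatrix}I_s-d\,\Phi_zJ^{-1}L^TF_w&d\,\Phi_zJ^{-1}\Phi_w^T\\ d\,G_zQF_w&I_s+d\,G_zAKJ^{-1}\Phi_w^T\end{pmatrix}.$$

The following identity is an analogue of the unimodularity of the Riemann–Hilbert matrix of orthogonal polynomials [6].

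**Lemma 3** $\det S=1$.

*Proof* The matrix $S$ is the Schur complement of $J$ in

$$\begin{pmatrix}J&d\,L^TF_w&-d\,\Phi_w^T\\ \Phi_z&I_s&0\\ G_zAK&d\,G_zF_w&I_s\end{pmatrix}.$$

Eliminating the trailing unit triangular block instead gives

$$\det J\,\det S=\det\big[(L^T+d\,\Phi_w^TG_z)(AK-d\,F_w\Phi_z)\big].$$

For $0\le j<k$ there are monic scalar polynomials $\tilde q_j,q_j$ of degree $j$ such that

$$t^j+\frac{d\,w^j}{t-z}=\frac{t-w}{t-z}\,\tilde q_j(t),\qquad t^j-\frac{d\,z^j}{t-w}=\frac{t-z}{t-w}\,q_j(t).$$

The product in brackets therefore has the blocks $\tilde R_0^T\tilde q_i(A)\,A\,q_j(A)R_0$. It equals $J$ multiplied on both sides by unit triangular matrices, so its determinant is $\det J$. □

Write $\varphi_1(z)=\|\mathcal R(z)\|$, $\varphi_2(z)=\|\mathcal N(z)\|$ and $\psi=\varphi_1\varphi_2$. We shall use the fact that, if $C$ has $s$ columns and $C'$ has $s$ rows, then

$$\max_{M\in\mathbb C^{s\times s},\ \|M\|=1}\|CMC'\|=\|C\|_2\|C'\|_2\ge\|C\|\,\|C'\|/s .\tag{3.4}$$

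**Lemma 4** *Let $w\in\mathcal Z$ or $|w|=2$. Let $z$ lie outside the spectrum, with $|z|\ge\gamma/2$, and suppose that $\mathcal R(z)$ and $\mathcal N(z)$ satisfy (3.3). Then $\psi(w)\preceq|z|\,\psi(z)$.*

*Proof* Differentiating $V=R_0-AK\xi$ and $L^TV=0$ gives

$$\dot V=\mathcal R(A)\circ\dot R_0-AK\dot\xi,\qquad J\dot\xi=L^T\big(\mathcal R(A)\circ\dot R_0\big)+\dot L^TV .$$

Also $\dot{\mathcal R}(z)=-z\Phi_z\dot\xi$. Let $M\in\mathbb C^{s\times s}$ with $\|M\|=1$. We use two directions, both of norm $\preceq1$.

First take $\dot R_0=F_wM$ and $\dot{\tilde R}_0=0$. Define $\xi'$ by $(t-w)\Phi_t\xi'=M(\mathcal R(t)-\mathcal R(w))$. Then

$$\mathcal R(A)\circ\dot R_0=F_wM\mathcal R(w)+AK\xi',\qquad\dot\xi=J^{-1}L^TF_wM\mathcal R(w)+\xi'.$$

Consequently

$$\dot V=QF_wM\mathcal R(w),\tag{3.5}$$

$$\frac dz\,\dot{\mathcal R}(z)=S_{11}M\mathcal R(w)-M\mathcal R(z),\qquad d\,\dot{\mathcal N}(z)=S_{21}M\mathcal R(w).\tag{3.6}$$

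Next take $\dot R_0=0$ and $\dot{\tilde R}_0^T=MG_w$. Since $L^TV=0$, we have $G_wA^jV=w^j\mathcal N(w)$ for $j<k$. Hence $\dot\xi=J^{-1}\Phi_w^TM\mathcal N(w)$. With the resolvent identity $d\,G_w(A-zI)^{-1}=G_z-G_w$, we obtain

$$\frac dz\,\dot{\mathcal R}(z)=-S_{12}M\mathcal N(w),\qquad d\,\dot{\mathcal N}(z)=M\mathcal N(z)-S_{22}M\mathcal N(w).\tag{3.7}$$

We have $1+|d|\preceq|z|$. Applying (3.3) and (3.4) to (3.6) and (3.7) yields

$$\|S_{1b}\|\,\varphi_b(w)\preceq\varphi_1(z),\qquad\|S_{2b}\|\,\varphi_b(w)\preceq|z|\,\varphi_2(z)\qquad(b=1,2).$$

By Lemma 3, the matrix $S\operatorname{diag}(\varphi_1(w)I_s,\varphi_2(w)I_s)$ has determinant $\psi(w)^s$. Its first $s$ rows have norm $\preceq\varphi_1(z)$, and its last $s$ rows have norm $\preceq|z|\varphi_2(z)$. Hadamard's inequality gives $\psi(w)^s\le(\Lambda^c|z|\psi(z))^s$. □

We can now prove the three properties of block BiCG that we need.

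**Theorem 1** *Assume (A1) and (A2). There is $\Gamma=\Lambda^c$ such that the following hold on the event $\mathcal E$.*

(a) *$\|V_k\|\le\Gamma\|R_k^{BG}\|$ for $0\le k\le k_*$.*

(b) *If $0\le j\le k\le k_*$ and $V_k\ne0$, then for every $i$*

$$\frac{\|E_iV_k\|}{\|V_k\|}\le\Gamma\,\frac{\|E_iV_j\|}{\|V_j\|}.$$

(c) *$\Gamma^{-1}\|V_k\|\le(\|\Omega_k\|\,\|\Theta_k\|)^{1/2}\le\Gamma\|V_k\|$ for $1\le k<k_*$.*

*Proof* Fix $k\ge1$ with $V=V_k\neq0$.

*Step 1: lower bounds on $\mathcal Z$.* Choose $i$ to maximize $\|\tilde R_0^TE_iV\|$. By Lemma 2,

$$\|V\|\le\sum_l\|E_lV\|\preceq\|\tilde R_0^TE_iV\| .$$

By (3.2), $\|V\|\preceq\varphi_2$ at every point of $\mathcal Z_i$. Moreover, $\tilde R_0^TE_iV=\tilde R_0^TE_iR_0\,\mathcal R(\lambda_i)$, and $\mathcal R(\lambda_i)$ is the mean of $\mathcal R$ over $\mathcal Z_i$ because $k\le n$. Hence $\|V\|\preceq\varphi_1$ at some point of $\mathcal Z_i$, and there $\|V\|^2\preceq\psi$. Lemma 4 transfers this bound to all of $\mathcal Z$. Since $\varphi_2\preceq\|V\|$ on $\mathcal Z$, we obtain

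$$\|V\|^2\preceq\psi(z),\qquad\|V\|\preceq\varphi_1(z)\qquad\text{for all }z\in\mathcal Z.\tag{3.8}$$

*Step 2: proof of (a) and (b).* Let $i$ now be arbitrary. Apply (3.3) to $E_iV$ in the direction used for (3.5). With (3.4), this gives

$$\|E_iQF_w\|\,\varphi_1(w)\preceq\|E_iV\|\qquad(w\in\mathcal Z).\tag{3.9}$$

We have $E_iQF_w=\sum_l\lambda_lE_iQE_lR_0/(\lambda_l-w)$. By (3.2), there is $w_i\in\mathcal Z$ with $\max_l\|E_iQE_lR_0\|\preceq\|E_iQF_{w_i}\|$. Let $Y=\mathcal P(A)\circ R_0$. Lemma 2 gives $E_iQY=\sum_lE_iQE_lR_0M_l$, so (3.9) implies

$$\|E_iQY\|\,\varphi_1(w_i)\preceq\|E_iV\|\,\|Y\| .\tag{3.10}$$

By (3.8), we conclude that

$$\|V_k\|\,\|E_iQ_kY\|\preceq\|E_iV_k\|\,\|Y\| .\tag{3.11}$$

This is trivial if $V_k=0$. It also holds for $k=0$, by Lemma 2 and $\|R_0\|\preceq1$.

For (a), take $Y=R_k^{BG}$, so that $Q_kY=V_k$, and choose $i$ with $E_iV_k\ne0$. For (b), use (3.11) with the index $j$ and $Y=V_k$, noting that $Q_jV_k=V_k$.

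*Step 3: proof of (c).* Take $Y=V$ in (3.10), with $E_iV\neq0$. Then $\varphi_1(w_i)\preceq\|V\|$, and so $\psi(w_i)\preceq\|V\|^2$. By Lemma 4, $\psi(w)\preceq\|V\|^2$ for $|w|=2$. As $z\to\infty$, the relation $L^TV=0$ gives

$$z^{-k}\mathcal R(z)\to\Omega,\qquad z^{k+1}\mathcal N(z)=z\,\tilde R_0^TA^k(A-zI)^{-1}V\to-\Theta .\tag{3.12}$$

Thus $z\,\mathcal R(z)\otimes\mathcal N(z)$ is analytic for $|z|>1$, with the value $-\Omega\otimes\Theta$ at infinity. This value is its mean over $|z|=2$. Therefore $\|\Omega\|\|\Theta\|\preceq\|V\|^2$.

The limits (3.12) also hold for the first derivatives with respect to the data. The matrices $\Omega$ and $\Theta$ are nonzero and satisfy (3.3). Hence $\mathcal R(z)$ and $\mathcal N(z)$ satisfy (3.3), with twice the constant, for all large $|z|$. For $w\in\mathcal Z$, (3.8) and Lemma 4 now give

$$\|V\|^2\preceq\psi(w)\preceq\lim_{z\to\infty}|z|\,\psi(z)=\|\Omega\|\,\|\Theta\| .\qquad\square$$

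## 4 Convergence analysis of Bl-BiCGSTAB

Put $\mu_i=\operatorname{Re}(1/\lambda_i)\in[\gamma,1/\gamma]$. For real $\zeta$,

$$|1-\zeta\lambda_i|^2=1-|\lambda_i|^2\,\zeta\,(2\mu_i-\zeta).\tag{4.1}$$

A positive parameter $\zeta$ thus amplifies the $i$th eigenspace exactly when $\zeta>2\mu_i$. This suggests ordering the spectrum by $\mu_i$. Define the real projectors $\Pi_\mu=\sum_{\mu_i\le\mu}E_i$. Let $\theta=\theta(A)$ be the smallest number $\theta\ge1$ such that

$$\langle Ay,y\rangle\le\theta\mu\,\|Ay\|^2\qquad\text{for all }\mu>0\text{ and all real }y\in\operatorname{range}\Pi_\mu .\tag{4.2}$$

By (2.1), $\theta\le\gamma^{-2}$. We show in Section 4.1 that $\theta=1$ for normal matrices.

The next lemma says that a large parameter requires a substantial component with large $\mu_l$.

**Lemma 5** *Let $1<q\le2$ and $\mu\ge\gamma$. If $T\in\mathbb R^{n\times s}$ is nonzero and $\omega(T)>q\theta\mu$, then*

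$$\|T\|\le\frac{3}{(q-1)\gamma^3}\,\|(I-\Pi_\mu)T\| .$$

*Proof* Put $W=(I-\Pi_\mu)T$. We may assume that $\|W\|\le\|T\|$. Consider the quadratic form

$$f(Y)=\frac{\langle AY,Y\rangle}{\theta\mu}-\|AY\|^2 .$$

Its symmetric matrix is a difference of positive definite matrices of spectral norm at most $1/\gamma$, so it has spectral norm at most $1/\gamma$. By (4.2), $f(T-W)\le0$. By hypothesis, $f(T)\ge(q-1)\gamma^2\|T\|^2$. Hence

$$(q-1)\gamma^2\|T\|^2\le f(T)-f(T-W)\le\gamma^{-1}\|W\|\,\|2T-W\|\le3\gamma^{-1}\|W\|\,\|T\| .\qquad\square$$

**Theorem 2** *Assume (A1) and (A2). Let $1<q\le2$ and put*

$$\vartheta=q^2\theta,\qquad\rho=\max\Big\{\vartheta-1,\ \sqrt{1-\vartheta(2-\vartheta)\gamma^2}\Big\},\qquad m=1+\Big\lfloor\log_q\frac{\max_i\mu_i}{\min_i\mu_i}\Big\rfloor .$$

*With probability at least $1-\delta$, the Bl-BiCGSTAB residuals satisfy*

$$\|R_k\|\le\Big(\frac{\Lambda}{q-1}\Big)^{cm}\rho^k\,\|R_k^{BG}\|\qquad\text{for all }0\le k\le k_* .\tag{4.3}$$

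*Here $\rho<1$ if and only if $q^2\theta<2$.*

*Proof* The last assertion follows from the definition of $\rho$. We next check that

$$|1-\zeta\lambda_i|\le\rho\qquad\text{for }\gamma\le\zeta\le\vartheta\mu_i .\tag{4.4}$$

By convexity it suffices to consider the endpoints. At $\zeta=\gamma$, the square of the left side is at most $1-\gamma^2\le\rho^2$. At $\zeta=\vartheta\mu_i$, it equals $1-\vartheta(2-\vartheta)u^2$ with $u=\operatorname{Re}\lambda_i/|\lambda_i|\in[\gamma,1]$. This expression is largest at $u=\gamma$ or $u=1$, and both values are at most $\rho^2$.

We work on $\mathcal E$. Fix $N\le k_*$ with $R_N\ne0$, so that $V_0,\dots,V_N$ are nonzero. Define

$$a_k(i)=\frac{\|E_iV_k\|}{\|V_k\|}\le\chi,\qquad b_i=\max_{0\le k\le N}\rho^{-k}|\mathcal H_k(\lambda_i)|\,a_k(i).$$

We claim that

$$b_i\le\max\Big\{\chi,\ C\max_{l:\ \mu_l>q\mu_i}b_l\Big\},\qquad C=\frac{6n\chi\Gamma^2}{(q-1)^2\gamma^4},\tag{4.5}$$

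where an empty maximum is zero.

Fix $i$ and $k\le N$, and recall that $\mathcal H_k(t)=\prod_{j<k}(1-\zeta_jt)$. If $\zeta_j\le\vartheta\mu_i$ for all $j<k$, then (2.1) and (4.4) give $\rho^{-k}|\mathcal H_k(\lambda_i)|a_k(i)\le\chi$.

Otherwise, let $j<k$ be the last index with $\zeta_j>\vartheta\mu_i$. We have $|1-\zeta_j\lambda_i|\le2/\gamma$, and the later factors obey (4.4). Theorem 1(b) gives $a_k(i)\le\Gamma a_{j+1}(i)$. By (2.2), $|\mathcal H_j(\lambda_l)|a_{j+1}(l)=\|E_lT_j\|/\|V_{j+1}\|$ for every $l$. Therefore

$$|\mathcal H_k(\lambda_i)|\,a_k(i)\le\rho^{k-j-1}\,\frac{2\Gamma\chi}{\gamma}\,\frac{\|T_j\|}{\|V_{j+1}\|}.\tag{4.6}$$

Since $\omega(T_j)=\zeta_j>q\theta\cdot q\mu_i$, Lemma 5 applies with $\mu=q\mu_i$. Using also $a_{j+1}(l)\le\Gamma a_j(l)$, we get

$$\frac{\|T_j\|}{\|V_{j+1}\|}\le\frac3{(q-1)\gamma^3}\sum_{\mu_l>q\mu_i}|\mathcal H_j(\lambda_l)|\,a_{j+1}(l)\le\frac{3n\Gamma}{(q-1)\gamma^3}\,\rho^j\max_{\mu_l>q\mu_i}b_l .\tag{4.7}$$

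As $\rho\ge\vartheta-1\ge q-1$, inequalities (4.6) and (4.7) prove (4.5).

A sequence of the numbers $\mu_l$ in which each exceeds $q$ times its predecessor has at most $m$ terms. Iterating (4.5) therefore gives $b_i\le\chi C^{m-1}$ for all $i$. By Theorem 1(a),

$$\|R_N\|\le\sum_i|\mathcal H_N(\lambda_i)|\,\|E_iV_N\|\le n\chi C^{m-1}\,\Gamma\,\rho^N\|R_N^{BG}\| ,$$

which implies (4.3). □

### 4.1 Bounds for normal and moderately nonnormal matrices

**Proposition 2** *Assume (A1). If $A$ is normal, then $\theta=1$. If $A$ has real eigenvalues and a real eigenvector matrix $W$ with $\kappa=\|W\|_2\|W^{-1}\|_2$, then $\theta\le(\kappa+1)^2/(4\kappa)$. In the latter case, $\theta<2$ whenever $\kappa<3+2\sqrt2$.*

*Proof* Let $y\in\operatorname{range}\Pi_\mu$ be real. For normal $A$,

$$\langle Ay,y\rangle=\sum_i\mu_i|\lambda_i|^2\|E_iy\|^2\le\mu\|Ay\|^2 .$$

In the second case, put $x=Ay$. The eigenvalues of $A^{-1}$ on $\operatorname{range}\Pi_\mu$ lie in $(0,\mu]$. Hence $y-\frac\mu2x=WDW^{-1}x$ with a diagonal $D$ such that $\|D\|_2\le\mu/2$. The Kantorovich inequality for $WW^T$ states that $\|W^Tx\|\,\|W^{-1}x\|\le\frac12(\kappa+\kappa^{-1})\|x\|^2$. Thus

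$$\langle x,y\rangle\le\frac\mu2\Big(1+\frac{\kappa+\kappa^{-1}}2\Big)\|x\|^2=\frac{(\kappa+1)^2}{4\kappa}\,\mu\|x\|^2 .\qquad\square$$

It is known that GMRES needs $O(1/\gamma)$ steps per digit [2]. The following elementary form of this fact, based on the extragradient polynomial [10], is sufficient here. Let $u=\lambda_i/2$ and $x=\operatorname{Re}u\in[\gamma/2,1/2]$. Since $\operatorname{Re}u^3\le x^3\le x/4$ and $|u|\le1/2$, we have $|1+u^3|^2\le|1+u|^2-3x/2$. Division by $|1+u|^2\le9/4$ gives $|1-u+u^2|^2\le1-\gamma/3$. Taking powers of this polynomial, we obtain

$$\|R_k^{BG}\|\le n\chi\,(1-\gamma/3)^{\lfloor k/2\rfloor/2}\,\|R_0\| .\tag{4.8}$$

If the spectrum is real, the Chebyshev polynomials for $[\gamma,1]$ give

$$\|R_k^{BG}\|\le2n\chi\,\Big(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\Big)^k\|R_0\| .\tag{4.9}$$

**Corollary 1** *Assume (A1), (A2) and $\theta<2$. There is a constant $c_\theta$, depending only on $\theta$, such that with probability at least $1-\delta$ the Bl-BiCGSTAB residuals satisfy*

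$$\|R_{2k}^{BG}\|\le\|R_k\|\le\Lambda^{c_\theta\log(2/\gamma)}\Big(1-\big(1-\tfrac{\theta^2}4\big)\gamma^2\Big)^{k/2}\|R_k^{BG}\|\qquad(0\le k\le k_*).$$

*On the same event, for $0<\varepsilon<1$, we have $\|R_k\|\le\varepsilon\|R_0\|$ whenever*

$$\frac{c_\theta}{\gamma}\Big(\log\frac1\varepsilon+\log\frac2\gamma\,\log\Lambda\Big)\le k\le k_* .$$

*If the spectrum is real, the factor $c_\theta/\gamma$ can be replaced by $c_\theta/\sqrt\gamma$.*

*Proof* The lower bound holds because $\mathcal H_k\mathcal R_k$ has degree at most $2k$ and equals $I_s$ at zero. For the upper bound, choose $q$ in Theorem 2 so that $\vartheta=1+\theta/2$. Then $\rho^2=1-(1-\theta^2/4)\gamma^2$ and $m\le1+2\log_q(1/\gamma)$. The iteration counts follow from (4.8) and (4.9). □

For normal matrices this is (1.3). For symmetric matrices, $1/\gamma$ is the condition number, so the count has the square-root dependence of the conjugate gradient method.

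The corollary includes positive shifts of skew-symmetric matrices, for which the parameters $\zeta_k$ can be very small. Under our assumptions this does not prevent convergence at the GMRES rate. That agrees with [14], where poor convergence with small parameters is attributed to rounding errors.

The customary choice $\tilde R_0=R_0$ does not satisfy (A2). It is nevertheless covered in the following case.

**Proposition 3** *Let $A$ be symmetric positive definite with $\|A\|_2=1$, let $s=1$, and let $\tilde R_0=R_0$. If the conditions of (A2) hold for the vector $R_0$ alone, then Theorems 1 and 2 and Corollary 1 remain valid.*

*Proof* The weights $\Delta_i=\|E_iR_0\|^2$ are almost surely positive. Hence $L_k^TK_k$ and $J_k$ are positive definite for $k\le k_*=p$, and Proposition 1 holds. The proof of Lemma 1 gives (3.3) in all directions with $\dot{\tilde R}_0=\dot R_0$. For $\Delta_l$, this gives $\|E_lR_0\|/\Delta_l\preceq1$, which proves both inequalities used in Lemma 2.

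Elsewhere, (3.3) is used only in directions $(f(A)R_0,0)$ and $(0,f(A)R_0)$, with a scalar function $f$ such that $\|f(A)\|_2\preceq1$. The functions $\mathcal R_k(z)$, $\mathcal N_k(z)$, $\Omega_k$ and $\Theta_k$ depend on the data only through the numbers $\tilde R_0^TE_iR_0$. Their derivative in either direction is therefore half their derivative in the direction $(f(A)R_0,f(A)R_0)$. For $E_iV_k=\mathcal R_k(\lambda_i)E_iR_0$, the same is true up to the term $\pm\frac12f(\lambda_i)E_iV_k$. All required instances of (3.3) follow. □

## 5 Convergence analysis of safeguarded Bl-GPBiCG

Algorithm 1 never forms $V_k$. By (2.4) and Theorem 1(c), however, its norm is determined up to the factor $\Gamma$ by

$$v_k=\left(\frac{\|\alpha_0\cdots\alpha_{k-1}\|\;\|\tilde R_0^TR_k\|}{|\zeta_0\cdots\zeta_{k-1}|}\right)^{1/2},\qquad1\le k<k_* .$$

Updating $v_k$ costs $O(s^3)$ operations per step. The method can thus detect when its stabilizing polynomial has become harmful.

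**Algorithm 2** Safeguarded Bl-GPBiCG.

Fix $\tau\ge1$ and run Algorithm 1 with the following line 6.

1. Set $\nu_0=1$, and $\nu_k=\tau v_k/\|R_k\|$ for $k\ge1$.
2. If $\nu_k\ge1$, take the Bl-GPBiCG parameters, which minimize $\|T_k-\eta Y_k-\zeta AT_k\|$. If $k=0$, or if the minimizer is not unique or has $\zeta=0$, take $(\zeta_k,\eta_k)=(\omega(T_k),0)$ instead.
3. If $\nu_k<1$, take the damped step $(\zeta_k,\eta_k)=(\nu_k\,\omega(T_k),0)$.

By Proposition 1, almost surely $0<\nu_k<\infty$ for $k<k_*$, so these steps are well defined.

**Theorem 3** *Assume (A1) and (A2), with no restriction on $\theta$. With probability at least $1-\delta$, the residuals of Algorithm 2 satisfy*

$$\|R_k\|\le\tau\Lambda^c\,\|R_k^{BG}\|\qquad(0\le k\le k_*).\tag{5.1}$$

*On the same event, for $0<\varepsilon<1$, we have $\|R_k\|\le\varepsilon\|R_0\|$ whenever $c\gamma^{-1}\log(\tau\Lambda/\varepsilon)\le k\le k_*$. Moreover, a step $k<k_*$ is damped only if $\|R_k\|>\tau\Gamma^{-1}\|V_k\|$.*

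*Proof* We work on $\mathcal E$. The last assertion follows from Theorem 1(c), and the iteration count follows from (5.1) and (4.8). It remains to prove (5.1) for $k\ge1$ with $R_k\ne0$.

Let $j<k$ be the last index with $\nu_j\ge\gamma^2$. It exists because $\nu_0=1$. Then $\|R_j\|\preceq\tau\|V_j\|$, by Theorem 1(c) if $j\ge1$ and trivially if $j=0$.

Every step $l$ with $j<l<k$ is damped. By (2.1), it has $\eta_l=0$ and $0<\zeta_l<\gamma\le\mu_i$. Thus (4.1) gives

$$|\mathcal H_k(\lambda_i)|\le|\mathcal H_{j+1}(\lambda_i)|\qquad\text{for all }i.$$

Also $\|R_{j+1}\|\le\|T_j\|$. For an undamped step this follows from minimality, and for a damped step from the convexity of $\zeta\mapsto\|T_j-\zeta AT_j\|$. With $a_k(i)$ as in the proof of Theorem 2, two applications of Theorem 1(b) give

$$\frac{\|R_k\|}{\|V_k\|}\le\sum_i|\mathcal H_k(\lambda_i)|a_k(i)\preceq\sum_i|\mathcal H_{j+1}(\lambda_i)|a_{j+1}(i)\preceq\frac{\|R_{j+1}\|}{\|V_{j+1}\|}\le\frac{\|T_j\|}{\|V_{j+1}\|}$$

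and

$$\frac{\|T_j\|}{\|V_{j+1}\|}\le\sum_i|\mathcal H_j(\lambda_i)|a_{j+1}(i)\preceq\sum_i|\mathcal H_j(\lambda_i)|a_j(i)\preceq\frac{\|R_j\|}{\|V_j\|}\preceq\tau .$$

Theorem 1(a) now gives (5.1). □

With $\tau=\Gamma$, the factor in (5.1) is still polynomial in $\Lambda$. On $\mathcal E$, the safeguard then damps a step only if the current residual is larger than that of block BiCG itself.

## 6 Conclusion

For diagonalizable positive real matrices and random starting blocks, we have compared block product-type methods with block GMRES using constants that do not depend on the iterates. Unmodified Bl-BiCGSTAB keeps pace with block GMRES, up to a quasi-polynomial factor, when $\theta<2$. This includes all normal positive real matrices. Safeguarded Bl-GPBiCG does so up to a polynomial factor for every $\theta$. Both results rest on the near monotonicity of the spectral weights of the block BiCG residuals.

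The exponents have not been optimized, and the bounds are not intended as numerical estimates. The analysis does not cover rounding errors, deflation beyond step $k_*$, or the two-parameter minimization without a safeguard. We have not determined whether the condition $\theta<2$ or the dependence on the eigenvalue gap can be removed from Corollary 1.
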